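# How far beyond rotations can Adam be made equivariant?

Claude

*Autonomous unpublished manuscript*

**Abstract.** DePavia, Charisopoulos and Willett showed that a small rotation of the data can change the decision boundary learned by Adam, and that a reparameterization makes any deterministic first-order method equivariant to rotations. They left nonlinear transformations open. We determine how far their guarantee can be extended. For inputs on the unit sphere of $\mathbb R^d$, $d\ge3$, it extends to all normalized linear maps, or to all Möbius maps, and no further. If a learner's test error is invariant to rotations and to one homeomorphism of any other kind, then, under a mild regularity assumption, it cannot beat a constant classifier on any distribution without atoms, with any number of samples. For bi-Lipschitz maps the lower bound needs no regularity and tolerates approximate invariance. It then also holds in $\mathbb R^d$ for rigid motions, where affine maps are the only exception. The main ingredient is a dichotomy for arbitrary groups of homeomorphisms of the sphere that contain the rotations.

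## 1 Introduction

Adam rescales each coordinate of the gradient separately, so what it learns depends on the coordinates in which the data are presented. Vasudeva et al. [2] found a Gaussian mixture on which this helps: Adam learns a nonlinear boundary near the Bayes boundary, while gradient descent learns a linear one. DePavia, Charisopoulos and Willett [1] showed that a small rotation can remove this advantage.

The remedy in [1] is to optimize in the eigenbasis of the expected gradient outer product (EGOP) matrix [3]. The learned boundary then rotates with the data, and the test error does not change. However, rotations are only one way to change coordinates. Features are also passed through response curves, activation functions and learned encoders, and [1] closes by asking about such nonlinear transformations. This raises the question:

> *To which transformations of the data, in addition to rotations, can a learning algorithm be made equivariant?*

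One might hope to handle any fixed distortion by estimating it and undoing it before training. We show that on the sphere this is possible for exactly two families: linear maps and Möbius maps. Any other homeomorphism, however close to the identity, can be composed with rotations to rearrange a finite sample essentially at will. An algorithm that is indifferent to all such rearrangements cannot use the features. The obstruction applies to every optimizer, reparameterization and architecture.

**Organization.** Section 2 summarizes the results and Section 3 reviews related work. Section 4 gives the lower bound, and Section 5 gives constructions that match it. Section 6 treats approximate invariance and networks with biases. Longer proofs are in Appendix A.

### 1.1 Notation and background

We write $\mathbb S$ for the unit sphere in $\mathbb R^d$. For a distribution $\mathcal D$ of pairs $(x,y)$ with $y\in\{\pm1\}$, let $\mathcal D^{(g)}$ be the law of $(g(x),y)$. We call $\mathcal D$ *diffuse* if the law of $x$ has no atoms. The best constant classifier has error
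$$\operatorname{err}_0(\mathcal D)=\min\{\mathbb P(y=1),\ \mathbb P(y=-1)\}.$$

Two groups of homeomorphisms of $\mathbb S$ play a special role. Both contain $O(d)$.

- $\mathsf{Lin}$ consists of the maps $z\mapsto Az/\|Az\|$ with $A$ invertible. They send hemispheres to hemispheres.
- $\mathsf{Mob}$, the Möbius group, is generated by $O(d)$ and the maps $z\mapsto a+(1-\|a\|^2)(z+a)/\|z+a\|^2$ with $\|a\|<1$. Its elements send spherical caps to caps and preserve cross-ratios of distances.

Homeomorphisms of $\mathbb S$ carry the topology of uniform convergence, and $|g|=\sup_z\|g(z)-z\|$. They act on tuples entry by entry. We put
$$\Omega_n=\{x\in\mathbb S^n : x_i\ne\pm x_j\text{ for all }i\ne j\}.$$
For $d\ge3$ this set is open, dense and connected, since its complement is a finite union of closed submanifolds of codimension at least two.

## 2 Overview of main results

The networks $f(W;x)=a^\top\operatorname{ReLU}(Wx)$ studied in [1, 2] classify a point by its direction, so we first take the inputs to lie on $\mathbb S$.

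**Theorem 1 (Informal; see Theorem 3).** *Let $d\ge3$, and let $h$ be a homeomorphism of $\mathbb S$ that is neither linear nor Möbius.*

1. *A learner whose test error is invariant to rotations and to $h$ does no better than a constant classifier on any diffuse distribution, at any sample size.*
2. *A method that trains a fixed ReLU architecture equivariantly to rotations and to $h$ never outputs a network that takes both signs. This holds even with access to the population loss.*

Here $h$ may be analytic or nowhere differentiable. One example is a leaky ReLU of slope $0.999$ followed by normalization. The same conclusions hold if we require one non-orthogonal linear map together with one non-orthogonal Möbius map.

Both exceptions can be attained.

**Theorem 2 (Informal; see Theorem 4).** *EGOP-reparameterized Adam can be made equivariant to all of $\mathsf{Lin}$, or to all of $\mathsf{Mob}$, by one normalization step. Its output is unchanged on data that are already normalized.*

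The two extensions have different statistical costs. Proposition 1 and Theorem 3 give the following picture for one two-cluster task in high dimension.

| Required invariance | Samples needed for error $0.1$ |
|---|---|
| Rotations | $O(1)$ |
| $\mathsf{Mob}$ | $O(1)$ |
| $\mathsf{Lin}$ | at least $d$ |
| Rotations and any $h\notin\mathsf{Lin}\cup\mathsf{Mob}$ | no finite number |

Theorem 5 gives a version for approximate invariance, and for inputs in $\mathbb R^d$ with $d\ge2$.

## 3 Related works

**Equivariance of optimizers.** Besides EGOP-reparameterization, [1] proves equivariance for Shampoo. More recent papers study how optimizers interact with linear symmetries of parameter space [4, 5, 6]. We consider nonlinear maps of data space and place no restriction on the update rule.

**The statistical cost of symmetry.** Ng [7] and Li, Zhang and Arora [8] proved sample lower bounds for rotation-equivariant learners. Abbe and Boix-Adserà [9] derived limits on gradient descent from its equivariance. Closest to our argument is the observation of Wadia et al. [10] that whitening can erase all usable information when there are fewer samples than dimensions. These bounds concern linear groups, and particular tasks or sample sizes. Ours holds for every diffuse task and every sample size, and it identifies exactly which groups containing the rotations have this effect.

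**Transitive groups and control.** Kwakkel and Tal [11] studied closed groups of homeomorphisms of the 2-sphere that contain the rotations. Lakatos and Tal [12] proved that a group of orientation-preserving diffeomorphisms of the 2-sphere that properly extends the conformal group is 4-transitive. Lemma 2 gives $n$-transitivity for every $n$, in every dimension $d\ge3$, and for bi-Lipschitz maps. Lemma 1 gives dense orbits with no regularity at all. We know of no earlier proof of either statement. Simultaneous control of many points also appears in the theory of residual networks [13, 14], where a family of vector fields is given at the outset. A general homeomorphism supplies no vector field, which is the main difficulty in Lemma 1.

**Classical ideas used.** Our proofs use the uniqueness of symmetric unbiased estimators [15], the nearest-point argument for invariant sets [16], the scheme of the von Neumann–Cartan closed subgroup theorem, and the Fourier method for Pompeiu problems [17]. Lemma 4 belongs in substance to the theory of transitive Lie group actions [18], and we give a direct proof. Normalizing the input to obtain equivariance is standard [19].

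## 4 Learning under nonlinear transformations

### 4.1 Problem setup

**Learners.** An $n$-sample learner is a Borel map $\mathcal A:(\mathbb S\times\{\pm1\})^n\times\mathbb S\to[0,1]$. Its value is the probability of predicting $+1$, given the training set and the test point. We write $\operatorname{err}_{\mathcal A}(\mathcal D)$ for its expected test error on i.i.d. data. The learner is *invariant to $g$* if
$$\operatorname{err}_{\mathcal A}(\mathcal D^{(g)})=\operatorname{err}_{\mathcal A}(\mathcal D)\quad\text{for every distribution }\mathcal D .$$
This is the invariance of generalization sought in [1]. It is implied by equivariance of the learned classifier. The homeomorphisms to which a learner is invariant form a group.

**Assumption 1.** *For each choice of training labels, $\mathcal A$ is continuous at almost every point of $\mathbb S^{n+1}$.*

For a fixed random seed, a bounded computation made of arithmetic, roots and comparisons gives a semialgebraic prediction, which is locally constant off a null set. Averaging over the seed preserves almost everywhere continuity, by Fubini's theorem and dominated convergence. The assumption therefore covers any fixed number of steps of Adam or Shampoo on a ReLU network with the correlation loss. It also covers empirical EGOP-reparameterization with a semialgebraic choice of eigenvectors.

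**Training rules.** To model training on the population loss, we also consider arbitrary maps $\mathcal D\mapsto f_{\mathcal D}$ into a class $\mathcal F$ of continuous functions. Such a rule is *equivariant to $g$* if
$$\operatorname{sign} f_{\mathcal D^{(g)}}(g(x))=\operatorname{sign} f_{\mathcal D}(x)\quad\text{for all }\mathcal D\text{ and }x .$$
The VC dimension of $\mathcal F$ means that of the sets $\{f>0\}$. It is finite for every fixed ReLU architecture, and more generally for every semialgebraic family [20].

### 4.2 One additional symmetry prevents learning

**Theorem 3.** *Let $d\ge3$. Let $G$ be a group of homeomorphisms of $\mathbb S$ that contains $SO(d)$ and is contained in neither $\mathsf{Lin}$ nor $\mathsf{Mob}$.*

*(a) For every $n$, an $n$-sample learner that satisfies Assumption 1 and is invariant to $G$ has*
$$\operatorname{err}_{\mathcal A}(\mathcal D)\ge\operatorname{err}_0(\mathcal D)\quad\text{for every diffuse }\mathcal D .$$

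*(b) If a training rule is equivariant to $G$ and $\mathcal F$ has finite VC dimension, then no output $f_{\mathcal D}$ takes both a positive and a negative value.*

Both parts follow from the next lemma, which is proved in Appendix A.1.

**Lemma 1.** *For $G$ as in Theorem 3, every $n$ and every $x\in\Omega_n$, the orbit $Gx$ is dense in $\mathbb S^n$.*

*Proof of Theorem 3.* (a) Take $n+1$ labeled points $(x_i,y_i)$, $0\le i\le n$. Put them in uniformly random order, train on the first $n$, and test on the last. Let $\Lambda(x,y)\in[0,1]$ be the probability of a mistake. Then $\operatorname{err}_{\mathcal A}(\mathcal D)=\mathbb E_{\mathcal D^{n+1}}\Lambda$.

For $\mathcal D_t=\sum_i t_i\delta_{(x_i,y_i)}$, this expectation is a homogeneous polynomial of degree $n+1$ in $t$, and
$$\text{the coefficient of }t_0t_1\cdots t_n\text{ in }\operatorname{err}_{\mathcal A}(\mathcal D_t)\text{ is }(n+1)!\,\Lambda(x,y).\tag{1}$$
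Such a polynomial is determined by its values on the simplex. Invariance therefore gives $\Lambda(gx,y)=\Lambda(x,y)$ for all $g\in G$.

By Assumption 1, $\Lambda(\cdot,y)$ has a point of continuity $b$. By Lemma 1, the orbit of every $x\in\Omega_{n+1}$ comes arbitrarily close to $b$. Hence $\Lambda(x,y)=\Lambda(b,y)$, so on $\Omega_{n+1}$ the function $\Lambda$ depends only on the labels.

If $\mathcal D$ is diffuse, the features lie in $\Omega_{n+1}$ almost surely. Thus $\operatorname{err}_{\mathcal A}(\mathcal D)=\operatorname{err}_{\mathcal A}(\mathcal D')$, where $\mathcal D'$ is the product of the two marginals of $\mathcal D$. Under $\mathcal D'$ the test label is independent of the prediction, so the error is at least $\operatorname{err}_0(\mathcal D)$.

(b) Suppose that the open sets $\{f_{\mathcal D}>0\}$ and $\{f_{\mathcal D}<0\}$ are both nonempty. Fix $x\in\Omega_n$ and $s\in\{\pm1\}^n$. Lemma 1 gives $g\in G$ with $\operatorname{sign}f_{\mathcal D}(g(x_i))=s_i$ for all $i$. By equivariance, the output on $\mathcal D^{(g^{-1})}$ has sign $s_i$ at $x_i$. So $\mathcal F$ shatters $n$ points for every $n$, a contradiction. ∎

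It follows that some sensitivity to small rotations, which [1] found in Adam, is unavoidable. Suppose the learner observes $x=h(\xi)$. Rotating the underlying variable $\xi$ by $R$ transforms the observations by $hRh^{-1}$.

**Corollary 1.** *Let $d\ge3$. Suppose a learner satisfies Assumption 1, is invariant to rotations, and beats $\operatorname{err}_0$ on some diffuse distribution. For every homeomorphism $h\notin\mathsf{Lin}\cup\mathsf{Mob}$, there are rotations $R$ arbitrarily close to the identity such that the learner is not invariant to $hRh^{-1}$.*

## 5 Extending EGOP-reparameterization

The equivariance theorem of [1, Appendix B.2], under the eigenvector convention stated there, says that EGOP-reparameterized Adam is a training rule equivariant to $O(d)$. We extend any such rule to a larger group $\Gamma$ by first bringing the features into a normal form.

Call $\mathcal D$ *normalizable* if the maps $g\in\Gamma$ for which $\mathcal D^{(g)}$ is in normal form make up a single coset $O(d)g_{\mathcal D}$. The first two rows below are the existence and uniqueness theorems for the conformal barycenter [21] and for Tyler's scatter matrix [22]. The other two are whitening and the probability integral transform.

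| Inputs | Group $\Gamma$ | Normal form | Normalizable when the law of $x$ has |
|---|---|---|---|
| $\mathbb S$ | $\mathsf{Mob}$ | $\mathbb Ex=0$ | no atoms |
| $\mathbb S$ | $\mathsf{Lin}$ | $\mathbb Exx^\top=I/d$ | a density |
| $\mathbb R^d$ | invertible affine maps | $\mathbb Ex=0$, $\mathbb Exx^\top=I$ | finite, invertible covariance |
| circle | all homeomorphisms | $x$ uniform | no atoms and full support |

**Theorem 4.** *Let $\mathcal D\mapsto f_{\mathcal D}$ be equivariant to $O(d)$, and let $\Gamma$ be a group in the table. Set*
$$\widetilde f_{\mathcal D}=f_{\mathcal D^{(g_{\mathcal D})}}\circ g_{\mathcal D}$$
*if $\mathcal D$ is normalizable, and $\widetilde f_{\mathcal D}=0$ otherwise. This rule is equivariant to $\Gamma$. It gives the same classifier as the original rule on every normalizable distribution that is in normal form.*

*Proof.* Let $h\in\Gamma$. Then $\mathcal D^{(h)}$ is normalizable exactly when $\mathcal D$ is, and in that case $g_{\mathcal D^{(h)}}=Ug_{\mathcal D}h^{-1}$ for some $U\in O(d)$. With $\mathcal D_*=\mathcal D^{(g_{\mathcal D})}$,
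$$\operatorname{sign}\widetilde f_{\mathcal D^{(h)}}(h(x))=\operatorname{sign}f_{\mathcal D_*^{(U)}}(Ug_{\mathcal D}(x))=\operatorname{sign}f_{\mathcal D_*}(g_{\mathcal D}(x))=\operatorname{sign}\widetilde f_{\mathcal D}(x).$$
If $\mathcal D$ is in normal form, then $g_{\mathcal D}\in O(d)$, which gives the last claim. ∎

A fixed ReLU architecture composed with $\mathsf{Lin}$ or $\mathsf{Mob}$ is a semialgebraic family, so Theorem 3(b) is sharp. The last row of the table shows why $d\ge3$ is needed. The planar, bias-free setting of the experiments in [1] is exceptional, because homeomorphisms of the circle cannot shuffle points.

Theorem 3(a) is sharp as well.

**Proposition 1.** *Let $d\ge3$.*

*(a) Let $x$ be uniform on $\mathbb S$ and $y=\operatorname{sign}\langle e_1,x\rangle$. For each of $\mathsf{Lin}$ and $\mathsf{Mob}$ there are invariant learners, satisfying Assumption 1, whose error tends to zero as $n\to\infty$.*

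*(b) Let $y$ be uniform and $x=\frac14(\sqrt{15}\,y,\ \xi)$, with $\xi$ independent and uniform on the unit sphere of $\mathbb R^{d-1}$. Some $\mathsf{Mob}$-invariant learner satisfying Assumption 1 has error at most $(n+2)2^{-n}+4/(d-1)$. Every $\mathsf{Lin}$-invariant learner with $n<d$ has error at least $1/2$.*

## 6 Approximate invariance and networks with biases

For networks with biases the natural input space is $\mathbb R^d$. Centering the data before EGOP-reparameterization gives equivariance to all rigid motions. We treat two settings together.

- **Spherical.** Inputs lie in $\mathbb S$ with $d\ge3$, and the rigid motions are $SO(d)$. The map $h$ is a bi-Lipschitz homeomorphism outside $\mathsf{Lin}\cup\mathsf{Mob}$.
- **Euclidean.** Inputs lie in $\mathbb R^d$ with $d\ge2$, and the rigid motions are $z\mapsto Rz+b$ with $R\in SO(d)$. The map $h$ is a bi-Lipschitz homeomorphism that is not affine. Here $\Omega_n$ denotes the tuples of distinct points, which again form a connected set.

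**Theorem 5.** *In either setting, fix $n$, a diffuse $\mathcal D$ and $\epsilon>0$. There is a constant $C=C(h,n,\mathcal D,\epsilon)$ with the following property. Let $\mathcal A$ be any $n$-sample learner whose error, on every distribution, changes by at most $\delta$ under $h$ and under each rigid motion. Then*
$$\operatorname{err}_{\mathcal A}(\mathcal D)\ge\operatorname{err}_0(\mathcal D)-\epsilon-C\delta .$$

Assumption 1 is not needed, and $C$ does not depend on the learner. So at a fixed sample size, no sequence of better and better reparameterizations can drive $\delta$ to zero while keeping a fixed advantage over guessing.

As an example, replacing each feature by its rank makes Adam equivariant to all coordinate-wise increasing maps. Centering and EGOP-reparameterization make it equivariant to rigid motions. By Theorem 5, no useful learner combines the second guarantee with even the single map $x\mapsto x+0.001\tanh x$ from the first.

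Theorem 5 follows from an exact form of Lemma 1, proved in Appendix A.3.

**Lemma 2.** *In either setting, let $G$ be generated by $h$ and the rigid motions. For every $n$, the set $\Omega_n$ lies in a single $G$-orbit.*

*Proof of Theorem 5.* Let $g$ be $h$, $h^{-1}$ or a rigid motion. The homogeneous polynomial $\operatorname{err}_{\mathcal A}(\mathcal D_t^{(g)})-\operatorname{err}_{\mathcal A}(\mathcal D_t)$ is bounded by $\delta$ on the simplex. By (1) and the equivalence of norms in finite dimensions,
$$|\Lambda(gx,y)-\Lambda(x,y)|\le C_n\delta .$$

Fix $b\in\Omega_{n+1}$. Let $B_N$ be the set of tuples reached from $b$ by at most $N$ such maps. These sets are $\sigma$-compact and increasing, and they cover $\Omega_{n+1}$ by Lemma 2. Choose $N$ so that the features of an i.i.d. sample lie in $B_N$ with probability at least $1-\epsilon/2$.

Let $\mathcal D'$ be the product of the marginals of $\mathcal D$. Both $\operatorname{err}_{\mathcal A}(\mathcal D)$ and $\operatorname{err}_{\mathcal A}(\mathcal D')$ are within $NC_n\delta+\epsilon/2$ of $\mathbb E_y\Lambda(b,y)$. Since $\operatorname{err}_{\mathcal A}(\mathcal D')\ge\operatorname{err}_0(\mathcal D)$, we can take $C=2NC_n$. ∎

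## 7 Conclusions and future work

For inputs on the sphere with $d\ge3$, the equivariance given by EGOP-reparameterization has exactly two maximal extensions compatible with learning: the linear group and the Möbius group. For bi-Lipschitz maps of $\mathbb R^d$, the only maximal extension of the rigid motions is the affine group.

Our lower bounds concern invariance on all distributions, which is the kind of guarantee proved in [1]. They do not exclude robustness on a restricted family of distributions. They also leave two questions open. One is the growth of the constant in Theorem 5 with $n$. The other is the classification in $\mathbb R^d$ without translations, where further exceptions, such as radial maps, appear.

## A Proofs

### A.1 Proofs from Section 4

Throughout this subsection $d\ge3$, and a *field* is a tangent vector field on $\mathbb S$. Rotations act on fields by $(Q\cdot v)(z)=Qv(Q^{-1}z)$. Integrals over $\mathbb S$ and $SO(d)$ use the invariant probability measures.

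The proof of Lemma 1 has three parts. An orbit that is not dense forces a one-sided linear inequality on all small displacements in the group. Lemma 3 shows that such displacements, after rescaling, converge to smooth fields in a finite-dimensional space. Lemmas 4 and 5 then identify the group.

**Lemma 3.** *Fix $x\in\Omega_n$ and vectors $p_i\perp x_i$, not all zero. For a continuous field $v$, define*
$$(Fv)(R)=\sum_{i=1}^n\langle Rp_i,\ v(Rx_i)\rangle,\qquad R\in SO(d),$$
*and let $\mathcal N=\{v:Fv=0\}$.*

*(i) The space $\mathcal N$ is finite-dimensional and consists of smooth fields.*

*(ii) If $v_j$ are uniformly bounded continuous fields with $\sup_R(Fv_j)(R)\le\epsilon_j\to0$, then a subsequence converges uniformly to an element of $\mathcal N$.*

*Proof.* Relabel and rescale so that $\|p_1\|=1$. Let $\mathbb E_z$ be the invariant average over the rotations with $Rx_1=z$. Under $\mathbb E_z$, the vector $Rp_1$ is a uniform unit tangent vector at $z$. For $i\ge2$, the point $Rx_i$ is uniform among the points at angle $\theta_i$ from $z$, where $\theta_i\in(0,\pi)$ is the angle between $x_1$ and $x_i$.

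With $c=1/(d-1)$, we therefore have
$$\mathbb E_z\big[(Fv)(R)\,Rp_1\big]=c\,v(z)+(Tv)(z),\qquad (Tv)(z):=\sum_{i\ge2}\mathbb E_z\big[\langle Rp_i,v(Rx_i)\rangle Rp_1\big].\tag{2}$$
For scalar functions put $(M\phi)(z)=\sum_{i\ge2}\|p_i\|\,\mathbb E_z\phi(Rx_i)$. Then $\|Tv\|\le M\|v\|$ pointwise. Both $T$ and $M$ commute with rotations and are bounded in the uniform and $L^1$ norms.

*Two averages are smoothing.* Fix $e\in\mathbb S$. Starting at $e$, take two steps in uniformly random directions, through angles $\theta,\theta'\in(0,\pi)$. The inner product of the endpoint with $e$ is
$$\cos\theta\cos\theta'+\chi\sin\theta\sin\theta',$$
where $\chi$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Since $d\ge3$, this has a density. The law of the endpoint is also invariant under rotations fixing $e$, so it has a density on $\mathbb S$. Hence there is a nonnegative $\kappa\in L^1(\mathbb S)$ with
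$$(M^2\phi)(Qe)=\int\kappa(Q^{-1}z)\,\phi(z)\,dz\qquad\text{for all }Q\in SO(d).\tag{3}$$

In particular $\|(T^2v)(e)\|\le\int\kappa\|v\|$. By duality, $(T^2v)(e)=\int A(z)v(z)\,dz$ for an integrable matrix function $A$. It follows that
$$(T^2v)(Qe)=\int QA(Q^{-1}z)Q^{-1}\,v(z)\,dz .$$
This kernel depends continuously on $Q$ in the $L^1$ norm. By the Arzelà–Ascoli theorem, $T^2$ is compact in the uniform norm.

*Proof of (i).* By (2), every $v\in\mathcal N$ satisfies $v=c^{-2}T^2v$. So the unit ball of $\mathcal N$ is compact, and $\mathcal N$ has finite dimension. It is invariant under rotations, and a continuous finite-dimensional representation of $SO(d)$ is smooth. The identity $v(Qe)=Q\,(Q^{-1}\cdot v)(e)$ then shows that $v$ is smooth.

*Proof of (ii).* Each term of $Fv_j$ has mean zero over $SO(d)$, as one sees by conditioning on $Rx_i$. The one-sided bound thus gives $\|Fv_j\|_{L^1}\le2\epsilon_j$. By (2), $(c+T)v_j\to0$ in $L^1$. Applying $c-T$ gives $c^2v_j-T^2v_j\to0$ in $L^1$.

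Pass to a subsequence along which $c^{-2}T^2v_j$ converges uniformly to a continuous field $v$. Then $v_j\to v$ in $L^1$. Since $F$ is bounded in $L^1$, we have $v\in\mathcal N$.

To obtain uniform convergence, put $r_j=v_j-v$. The bound $Fr_j\le\epsilon_j$ gives
$$\langle Rp_1,r_j(Rx_1)\rangle_+\le\epsilon_j+\sum_{i\ge2}\|p_i\|\,\|r_j(Rx_i)\| .$$
Apply $\mathbb E_z$. The left side becomes $c'\|r_j(z)\|$, where $c'>0$ depends only on $d$. Thus $c'\|r_j\|\le\epsilon_j+M\|r_j\|$ pointwise. Substituting this inequality into itself gives
$$\|r_j\|\le C\epsilon_j+CM^2\|r_j\| .$$
By (3), for every $N>0$,
$$\sup_z\,(M^2\|r_j\|)(z)\le N\|r_j\|_{L^1}+\|r_j\|_\infty\int_{\{\kappa>N\}}\kappa .$$
Letting $j\to\infty$ and then $N\to\infty$ shows that $r_j\to0$ uniformly. ∎

Next, identify $\mathfrak{so}(d)$ with the fields $z\mapsto Xz$ for antisymmetric $X$, and define
$$\mathfrak p_1=\{a-\langle a,z\rangle z:\ a\in\mathbb R^d\},\qquad\mathfrak p_2=\{Az-\langle z,Az\rangle z:\ A=A^\top,\ \operatorname{tr}A=0\}.$$
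These are non-isomorphic representations of $SO(d)$, and both are irreducible over $\mathbb C$. The flows of $\mathfrak{so}(d)+\mathfrak p_1$ generate $\mathsf{Mob}_0\cong SO_0(d,1)$. Those of $\mathfrak{so}(d)+\mathfrak p_2$ generate $\mathsf{Lin}_0\cong SL(d,\mathbb R)$. These are the orientation-preserving subgroups of $\mathsf{Mob}$ and $\mathsf{Lin}$.

**Lemma 4.** *Let $\mathfrak g$ be a finite-dimensional, rotation-invariant Lie algebra of smooth fields that contains $\mathfrak{so}(d)$. Then $\mathfrak g$ is $\mathfrak{so}(d)$, $\mathfrak{so}(d)+\mathfrak p_1$ or $\mathfrak{so}(d)+\mathfrak p_2$.*

*Proof.* We complexify all spaces, and write $\cdot$ for the complex bilinear dot product.

*A convenient frame.* Put $a=e_1+\mathrm ie_2$ and $\zeta=a\cdot z$. The index $j$ ranges over $3,\dots,d$. On the connected dense set $\{\zeta\ne0\}$, define $d-1$ complex functions and $d-1$ complex fields by
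$$w_0=\mathrm i/\zeta,\qquad w_j=z_j/\zeta,\qquad \partial_0=-\mathrm i(a-\zeta z),\qquad\partial_j=\zeta e_j-z_ja .$$
Using $a\cdot a=0$, one finds $\partial_lw_m=\delta_{lm}$. So the $\partial_l$ form a commuting frame, and brackets can be computed as in coordinates $w$. We identify a field with its vector of components in this frame.

Note that $\partial_0\in\mathfrak p_1$, $\partial_j\in\mathfrak{so}(d)$, and $w_0^{-1}\partial_0=-(\zeta a-\zeta^2z)\in\mathfrak p_2$. The following fields also lie in $\mathfrak{so}(d)$:
$$E:=\mathrm i(z_1e_2-z_2e_1)=\sum_lw_l\partial_l,\qquad K_j:=\bar\zeta e_j-z_j\bar a=2w_jE-(w\cdot w)\,\partial_j .$$
Both identities are checked by applying the two sides to each $w_l$. The second uses $\bar\zeta/\zeta=-w\cdot w$.

*Top weights.* Say that $v$ has weight $k$ if $[E,v]=-kv$. Since $-\mathrm iE$ generates a circle of rotations, every invariant subspace of $\mathfrak g$ is a sum of spaces of integer weight. Weights add under brackets. The field $\partial_j$ has weight $1$, and $K_j$ has weight $-1$.

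Decompose $\mathfrak g$ into irreducible representations of $SO(d)$. Let $U$ be one of them and let $k$ be its largest weight. Its weights are symmetric about zero, because $E$ is conjugate to $-E$. If $k=0$, then $E$ and all its conjugates act trivially on $U$. This is impossible, since no nonzero field is invariant under all rotations. Hence $k\ge1$.

Let $v=\sum_l\phi_l\partial_l\in U$ be nonzero of weight $k$. Maximality gives $[\partial_j,v]=0$, that is, $\partial_j\phi_l=0$. The weight condition then reads $w_0\partial_0\phi_l=(1-k)\phi_l$. So $w_0^{k-1}\phi_l$ is constant, and
$$v=w_0^{1-k}\,\partial_c,\qquad\text{where }\partial_c:=\sum_lc_l\partial_l\text{ for a constant vector }c\ne0.$$
If $k=1$, then $v\in\mathfrak{so}(d)+\mathfrak p_1$, and irreducibility gives $U\subset\mathfrak{so}(d)+\mathfrak p_1$.

*Weights above one.* Suppose that $k\ge2$ is the largest weight in all of $\mathfrak g$. The field $[v,[v,K_j]]$ has weight $2k-1>k$, so it vanishes. Direct computation gives
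$$[v,K_j]=2w_0^{1-k}\big(c_jE+kw_j\partial_c-(c\cdot w)\partial_j\big),$$
$$[v,[v,K_j]]=2w_0^{2-2k}\Big(2k\,c_j\partial_c-(c\cdot c)\partial_j+(1-k)\frac{c_0}{w_0}\big(c_jE-(c\cdot w)\partial_j\big)\Big).\tag{4}$$

If $c_0=0$, choose $j$ with $c_j\ne0$. Then (4) gives $2kc_j\partial_c=(c\cdot c)\partial_j$. This forces $c$ to have only its $j$th entry nonzero, and then $2k=1$, which is impossible.

So $c_0\ne0$. The $\partial_0$ component of the large parenthesis in (4) is $(k+1)c_0c_j$, so every $c_j$ is zero. The parenthesis then equals $(k-2)c_0^2\,\partial_j$, so $k=2$. Thus $v$ is a multiple of $w_0^{-1}\partial_0$, and $U=\mathfrak p_2$.

We have shown that all weights are at most $2$ and that $\mathfrak{so}(d)\subset\mathfrak g\subset\mathfrak{so}(d)+\mathfrak p_1+\mathfrak p_2$. This leaves four candidates. The largest is excluded because $[\partial_0,w_0^{-1}\partial_0]=-w_0^{-2}\partial_0$ has weight $3$. ∎

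**Lemma 5.** *Let $H$ be $SO(d)$, $\mathsf{Lin}_0$ or $\mathsf{Mob}_0$. Then $H$ is closed in the group of homeomorphisms of $\mathbb S$. Any homeomorphism $g$ with $g\,SO(d)\,g^{-1}\subset H$ lies in $H\cdot O(d)$.*

*Proof.* Consider a sequence that leaves every compact subset of the Lie group $H$. A subsequence converges pointwise, on a dense open set, to a map that is not injective. For $\mathsf{Lin}_0$ this map is induced by a nonzero singular matrix, and for $\mathsf{Mob}_0$ it is constant. So the sequence cannot converge to a homeomorphism. Hence $H$ is closed, and its uniform and Lie topologies agree.

Every compact subgroup of $SL(d,\mathbb R)$ preserves an inner product, and every compact subgroup of $SO_0(d,1)$ fixes a point of hyperbolic space. So there is $k\in H$ such that $\psi=kg$ satisfies $\psi\,SO(d)\,\psi^{-1}\subset SO(d)$.

The homomorphism $\alpha(R)=\psi R\psi^{-1}$ is continuous, hence smooth. The identity $\psi(Re)=\alpha(R)\psi(e)$ shows that $\psi$ is smooth. The pullback of the round metric by $\psi$ is rotation-invariant, so it is a constant multiple of that metric. Since $\psi$ is a bijection, comparing volumes shows that the constant is $1$. Therefore $\psi\in O(d)$. ∎

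**Proof of Lemma 1.** Suppose that the closure $Z$ of the orbit of some point of $\Omega_n$ is not all of $\mathbb S^n$. Let $\overline G$ be the closure of $G$ in the group of homeomorphisms. It preserves $Z$. We show that $\overline G$ lies in $\mathsf{Lin}$ or in $\mathsf{Mob}$.

*Step 1: a one-sided inequality.* The set $Z\cap\Omega_n$ is a nonempty, proper, relatively closed subset of the connected set $\Omega_n$. So it has a boundary point in $\Omega_n$. Choose $q\in\mathbb S^n\setminus Z$ near this point, and let $x\in Z$ be nearest to $q$ in Euclidean distance. If $q$ is close enough, then $x\in\Omega_n$ and $q_i\ne-x_i$ for all $i$. Since $q\ne x$, the tangent vectors $p_i=q_i-\langle q_i,x_i\rangle x_i$ are not all zero.

For $g\in\overline G$, write $u_g(z)=g(z)-z$. For every rotation $R$, the tuple $R^{-1}gRx$ lies in $Z$, so it is no closer to $q$ than $x$ is. All entries are unit vectors, so this says
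$$\sum_i\langle Rq_i,\ u_g(Rx_i)\rangle\le0 .$$
The normal part of $u_g$ is $\langle z,u_g(z)\rangle=-\frac12\|u_g(z)\|^2$. Consequently,
$$\sum_i\langle Rp_i,\ u_g(Rx_i)\rangle\le\frac n2\,|g|^2\qquad\text{for all }g\in\overline G,\ R\in SO(d).\tag{5}$$
Apply Lemma 3 to the tangential parts of $u_g/|g|$, whose normal parts are $O(|g|)$. We obtain:

> $(\ast)$ If $g_j\in\overline G$ and $0<|g_j|\to0$, then a subsequence of $u_{g_j}/|g_j|$ converges uniformly to a smooth field.

*Step 2: the Lie algebra.* Write $\exp(tv)$ for the flow of $v$. Let $\mathfrak g$ be the set of smooth fields whose flows lie in $\overline G$. We claim:

> $(\ast\ast)$ If $g_j\in\overline G$, $0<t_j\to0$, and $u_{g_j}/t_j$ converges uniformly to a smooth field $v$, then $v\in\mathfrak g$.

Indeed, $g_j$ is uniformly within $o(t_j)$ of $\exp(t_jv)$, and the latter map is $e^{Lt_j}$-Lipschitz for a constant $L$. So $g_j^m$ is within $m\,e^{Lmt_j}o(t_j)$ of $\exp(mt_jv)$. Taking $m=\lfloor t/t_j\rfloor$ shows that $\exp(tv)\in\overline G$ for $t\ge0$. Inverses give $t<0$.

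Apply $(\ast\ast)$ to $\exp(tv)\exp(tv')$ at scale $t$, and to the commutator of these two flows at scale $t^2$. This shows that $\mathfrak g$ is closed under sums and brackets. It is also rotation-invariant and contains $\mathfrak{so}(d)$.

For $v\in\mathfrak g$, insert $g=\exp(tv)$ into (5) and let $t\to0$ from both sides. This gives $Fv=0$. So $\mathfrak g\subset\mathcal N$ is finite-dimensional. By Lemma 4, its flows generate a subgroup $H\subset\overline G$ equal to $SO(d)$, $\mathsf{Lin}_0$ or $\mathsf{Mob}_0$.

*Step 3: $H$ is open in $\overline G$.* Otherwise there are $g_j\in\overline G\setminus H$ with $|g_j|\to0$. Put $s_j=\inf_{k\in H}|kg_j|$. Then $s_j\to0$, and $s_j>0$ because $H$ is closed. Replacing $g_j$ by another element of $Hg_j$, we may assume that $t_j:=|g_j|\le2s_j$.

By $(\ast)$ and $(\ast\ast)$, along a subsequence $u_{g_j}/t_j$ converges uniformly to some $v\in\mathfrak g$. Then $|\exp(-t_jv)\,g_j|=o(t_j)$. This is eventually less than $s_j$, which contradicts the definition of $s_j$.

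*Step 4: conclusion.* An open subgroup contains every connected subgroup. So $g\,SO(d)\,g^{-1}\subset H$ for every $g\in\overline G$. Lemma 5 gives $\overline G\subset H\cdot O(d)$, which lies in $\mathsf{Lin}$ or in $\mathsf{Mob}$. This contradicts the hypothesis on $G$. ∎

**Proof of Corollary 1.** Suppose the learner is invariant to $hRh^{-1}$ for all $R$ near the identity. Such rotations generate $SO(d)$, so its invariance group contains $h\,SO(d)\,h^{-1}$. By Theorem 3(a), that group lies in $\mathsf{Lin}$ or in $\mathsf{Mob}$. The maps $hRh^{-1}$ preserve orientation, so Lemma 5 gives $h\in\mathsf{Lin}\cup\mathsf{Mob}$, a contradiction. ∎

### A.2 Proofs from Section 5

**Proof of Proposition 1.** (a) Let $\mathcal C$ be the family of open hemispheres for $\mathsf{Lin}$, and of open caps for $\mathsf{Mob}$. Predict $+1$ exactly when the test point lies in every member of $\mathcal C$ that is consistent with the training labels. This rule is semialgebraic. It is equivariant because the group permutes $\mathcal C$.

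The true hemisphere is consistent with the sample, so negative test points are classified correctly. Almost surely, the infinite training sequence is dense in $\mathbb S$. Suppose a positive point $x$ were misclassified for infinitely many $n$. Take a limit of consistent caps $\{\langle a,z\rangle>b\}$ that miss $x$, where $\|a\|=1$ and $|b|\le1$. In the limit, $\langle a,z\rangle-b$ is nonnegative on the positive hemisphere and nonpositive on the negative one. This forces $a=e_1$ and $b=0$, contradicting $\langle a,x\rangle\le b$. The error tends to zero by dominated convergence.

(b) Let $a,a'$ be the first two positive training points and $b$ the first negative one. They exist except with probability at most $(n+2)2^{-n}$. Predict $+1$ exactly when they exist and
$$4\,\|x-b\|\,\|a-a'\|>\|x-a\|\,\|a'-b\| .$$
This is a condition on a cross-ratio, so the rule is $\mathsf{Mob}$-equivariant. It is also semialgebraic.

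Distances within a class are at most $1/2$, and distances between classes lie in $[\sqrt{15}/2,\,2]$. If $y=-1$, the left side is at most $1$ and the right side is at least $15/4$. If $y=+1$ and $\|a-a'\|\ge1/4$, the left side is at least $\sqrt{15}/2$ and the right side is at most $1$. Finally, $\|a-a'\|<1/4$ requires $\langle\xi,\xi'\rangle>1/2$ for two independent copies of $\xi$. By Chebyshev's inequality, this has probability at most $4/(d-1)$.

For the lower bound, every hyperplane through the origin has probability zero. So $n+1\le d$ feature vectors are almost surely linearly independent. The group $\mathsf{Lin}$ is transitive on such tuples. By (1), $\Lambda$ depends only on the labels there, and the last paragraph of the proof of Theorem 3(a) applies. ∎

### A.3 Proofs from Section 6

**Lemma 6.** *Let $d\ge2$, let $x_1,\dots,x_n\in\mathbb R^d$ be distinct, and let $p_1,\dots,p_n\in\mathbb R^d$ be not all zero. Suppose a bounded measurable $v:\mathbb R^d\to\mathbb R^d$ satisfies*
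$$\sum_i\langle Rp_i,\ v(Rx_i+b)\rangle=0\qquad\text{for almost every }(R,b)\in SO(d)\times\mathbb R^d.$$
*Then $v$ is constant almost everywhere.*

*Proof.* As a tempered distribution in $b$, the left side is continuous in $R$, so it vanishes for every $R$. Taking Fourier transforms gives
$$m_R\cdot\widehat v=0,\qquad\text{where }m_R(\omega)=\sum_ie^{\mathrm i\langle\omega,Rx_i\rangle}Rp_i .$$
We claim that for each $\omega\ne0$ the vectors $m_R(\omega)$ span $\mathbb C^d$. Granting this, $d$ of them form a smooth invertible matrix near $\omega$, so $\widehat v$ vanishes there. Then $\widehat v$ is supported at the origin, and $v$ is a bounded polynomial, hence constant.

To prove the claim, choose coordinates with $\omega=\rho e_1$, $\rho>0$, and assume $p_1\ne0$. Suppose $u\in\mathbb C^d$ is nonzero and $u\cdot m_R(\omega)=0$ for all $R$. For a generic rotation $Q$, the numbers $\zeta_i=(Qx_i)_1+\mathrm i(Qx_i)_2$ are distinct and $u\cdot Qp_1\ne0$.

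Let $R$ be $Q$ followed by rotation through $\theta$ in the first two coordinates, and put $s=e^{\mathrm i\theta}$. Then
$$\sum_ir_i(s)\exp\!\Big(\frac{\mathrm i\rho}{2}\big(s\zeta_i+\bar\zeta_i/s\big)\Big)=0,$$
where the $r_i(s)=u\cdot Rp_i$ are Laurent polynomials and $r_1\ne0$. By analyticity, this identity holds for all complex $s\ne0$.

Let $s\to\infty$ along a ray on which the rates $\operatorname{Re}(\mathrm is\zeta_i)/|s|$ are distinct. Among the terms with $r_i\ne0$, the one with the largest rate dominates the others exponentially. So the sum cannot vanish, a contradiction. ∎

**Proof of Lemma 2.** Every $g\in G$ is bi-Lipschitz. By Rademacher's theorem it is differentiable almost everywhere, with $(Dg)^{-1}$ bounded. Since $\Omega_n$ is connected, it suffices to show that the orbit of each $x\in\Omega_n$ contains a neighborhood of $x$.

Consider the flows $\gamma_t=g^{-1}\circ\sigma_t\circ g$, where $\sigma_t$ is a one-parameter group of rigid motions and $g\in G$ is differentiable at every $x_i$. The map $(t,z)\mapsto\gamma_t(z)$ is differentiable at each $(0,x_i)$. So each such flow gives the tuple $x$ an initial velocity.

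Suppose these velocities span the tangent space of $\Omega_n$ at $x$. Choose flows $\gamma^1,\dots,\gamma^N$ whose velocities form a basis. The map
$$(t_1,\dots,t_N)\mapsto\gamma^1_{t_1}\circ\dots\circ\gamma^N_{t_N}(x)$$
is continuous and has an invertible derivative at $0$. By Brouwer's fixed point theorem its image contains a neighborhood of $x$, as required.

Otherwise, a nonzero tangent vector $(p_1,\dots,p_n)$ is orthogonal to all the velocities. We derive a contradiction in each setting.

*Euclidean setting.* Take $g(z)=h(Rz+b)$ and $\sigma_t(z)=z+te$ for a fixed vector $e$. For almost every $(R,b)$, this $g$ is differentiable at all the $x_i$. The velocity of $x_i$ is $R^\top v(Rx_i+b)$, where $v=(Dh)^{-1}e$. By Lemma 6, $v$ is constant almost everywhere. This holds for every $e$, so $Dh$ is constant almost everywhere and $h$ is affine, a contradiction.

*Spherical setting.* Fix any $g\in G$ and $X\in\mathfrak{so}(d)$, and consider the bounded measurable field $v(z)=Dg(z)^{-1}Xg(z)$. For almost every $R$, the map $gR$ is differentiable at all the $x_i$. Together with $\sigma_t=e^{tX}$, it gives $x_i$ the velocity $R^\top v(Rx_i)$. Hence $Fv=0$ almost everywhere, with $F$ as in Lemma 3.

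For continuous $\phi$ on $SO(d)$, the average $\int\phi(Q)\,(Q\cdot v)\,dQ$ is a continuous field in $\mathcal N$. Such averages approximate $v$ in $L^1$, and $\mathcal N$ is finite-dimensional. So $v$ agrees almost everywhere with a smooth field in $\mathcal N$, which we also call $v$.

The maps $\gamma_t=g^{-1}e^{tX}g$ preserve null sets. By Fubini's theorem, for almost every $z$ the Lipschitz curve $\gamma_t(z)$ has derivative $v(\gamma_t(z))$ for almost every $t$. Hence $\gamma_t=\exp(tv)$ almost everywhere, and by continuity everywhere.

Let $\mathfrak g\subset\mathcal N$ be the span of these fields over all $g$ and $X$. It contains $\mathfrak{so}(d)$. It is preserved under pullback by every smooth diffeomorphism in $G$, including the rotations and the flows $\gamma_t$. Differentiating in $t$ shows that $\mathfrak g$ is closed under brackets.

By Lemma 4, the flows of $\mathfrak g$ generate one of the three groups $H$ of Lemma 5. Taking $g=h^{-1}$ gives $h\,SO(d)\,h^{-1}\subset H$. Lemma 5 now yields $h\in\mathsf{Lin}\cup\mathsf{Mob}$, a contradiction. ∎
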